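\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{algorithmic,algorithm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{A converse theorem for the discretised discrepancy principle\\ under Gaussian white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

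\begin{document}
\maketitle

\begin{abstract}
We study inverse problems with Gaussian white noise and error bounds which are uniform, meaning that one event of probability $1-\eta$ serves all admissible solutions. Discrepancy principles applied to finitely many measurements yield bounds of this kind. We prove the converse. If any method has uniform error $r$ on a source set of radius $2\rho$, with $\eta\le1/12$, then a discrepancy principle for finitely many suitably chosen linear measurements has error at most $16r$ on the source set of radius $\rho$, with probability at least $1-2\eta$. The compact operator, the source condition, the quantity of interest and the error metric are arbitrary. The same constants hold adaptively over bounded nested families of source sets, and for nonlinear problems under a range condition. For a general convex set of exact data the converse holds up to a logarithmic factor, and no universal constant is possible. The key step is a local form of Talagrand's convexity theorem, which we prove by choosing the measurements greedily. We make no claim about computational cost.
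\end{abstract}

\section{Introduction}

Suppose that an element $x^\dagger$ is observed through
\begin{equation}\label{eq:model}
y^\delta=Kx^\dagger+\delta Z,
\end{equation}
where $K:\X\to\Y$ is a compact operator between real separable Hilbert spaces, $\delta>0$, and $Z$ is Gaussian white noise. We fix an orthonormal basis and regard $\Y$ as a subspace of $\R^\N$. Then $Z$ is a sequence of independent standard normal variables, and $(Z,h)$ is defined almost surely for each $h\in\Y$. Smoothness is described by the source sets
\[
\X_{\varphi,\rho}:=\{\varphi(K^*K)\xi~:~\|\xi\|\le\rho\},
\]
with $\varphi$ continuous and increasing and $\varphi(0)=0$. We want to recover $\Psi(x^\dagger)$, where $\Psi$ is any map into a metric space $(\mathcal T,d)$. This may be $x^\dagger$ itself in some norm, a nonlinear functional, or a level set. No continuity of $\Psi$ is required.

White noise has infinite norm, so the classical discrepancy principle has to be modified. One can weight the residual (Blanchard and Math\'e \cite{BM}) or discretise it (Blanchard, Hoffmann and Rei\ss{} \cite{BHR}). Jahn \cite{Jahn21,Jahn22} treats the discretisation as a part of the method which is to be chosen; see also Griebel and Jahn \cite{GJ}. The main result of \cite{Jahn22}, for Landweber iteration discretised along singular vectors, has the form
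\begin{equation}\label{eq:unif}
\PP\Big(\sup_{x^\dagger\in\X_{\varphi,\rho}}\|\hat x-x^\dagger\|\le r\Big)\ge1-\eta ,
\end{equation}
with an explicit rate $r$ and $\eta\to0$. The supremum is \emph{inside} the probability. Hence the bound remains valid when $x^\dagger$ depends on the noise, which an ordinary minimax bound does not cover.

We say that a method, i.e., an arbitrary map $R:\R^\N\to\mathcal T$, has \emph{uniform error $r$ on $\M$ at level $\eta$} if there is a Borel set $\Omega\subset\R^\N$ with $\PP(Z\in\Omega)\ge1-\eta$ and
\[
d\big(R(Kx+\delta z),\Psi(x)\big)\le r\qquad\text{for all }x\in\M,\ z\in\Omega .
\]
The infimum of these $r$ over all methods is denoted by $U_\eta(\M)$.

Discrepancy principles produce such bounds automatically. Call a finite set $H\subset\Y$ a \emph{discretisation}, put $\|y\|_H:=\max_{h\in H}|(y,h)|$ (zero if $H$ is empty), and accept any $\hat x\in\M$ with
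\begin{equation}\label{eq:dp}
\|K\hat x-y^\delta\|_H\le\delta .
\end{equation}
The test $\|P_m(K\hat x-y^\delta)\|\le\tau\sqrt m\,\delta$ of \cite{Jahn22}, with a projection $P_m$ of rank $m$, corresponds to a fine net of a sphere in the range of $P_m$. On the event $\{\|Z\|_H\le1\}$ the true solution is accepted, and every accepted point has error at most
\[
\omega_H(\M):=\sup\{d(\Psi(x),\Psi(x'))~:~x,x'\in\M,\ \|K(x-x')\|_H\le2\delta\}.
\]

In this article we ask whether any other method can do better. The event $\{\|Z\|_H\le1\}$ is convex and symmetric. A general method may rely on any typical property of Gaussian noise, such as lower bounds for its energy or the shape of its empirical distribution. We show that on source sets this freedom is worth at most a factor $16$, once the radius and the level are adjusted by a factor two.

Estimators of the form \eqref{eq:dp} are known as multiresolution or polyhedral estimators (Frick, Marnitz and Munk \cite{FMM}, Juditsky and Nemirovski \cite{JN}). The general optimality results that we know of concern linear $\Psi$. Donoho \cite{Donoho} describes the minimax risk of a linear functional by a modulus of continuity. In \cite{JN} polyhedral estimators are shown to be minimax up to logarithmic factors when the signal set and the dual unit ball of the error norm are spectratopes, a class which contains intersections of centred ellipsoids. These results compare with the ordinary minimax risk. For nonlinear $\Psi$ that comparison fails by a power of $\delta$ (Theorem \ref{th:outside}), so lower bounds for the ordinary risk cannot give our result.

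The closest earlier work is in probability. Talagrand \cite{Tal95} asked whether a bounded number of Minkowski sums of a set of large Gaussian measure contains a large convex set. This was proved by Hua, Song and Tudose \cite{HST}, following Song \cite{Song} and van Handel \cite{vH}. From these works we take the idea of splitting the Gaussian measure into log-concave pieces with prescribed barycentres and treating each piece by a contraction. Their theorem gives no control on the smoothness of the summands, whereas ours must be data of elements of the source set. The new ingredients are a covariance inequality which provides this control, and the greedy splitting in Algorithm \ref{alg}, which provides it for a nested family of source sets at once. The input of the algorithm is a list of scaled data differences that the discrepancy has to detect.

\begin{algorithm}
\caption{Discretisation by cutting off caps}\label{alg}
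\begin{algorithmic}[1]
\STATE Given $w_1,\dots,w_N\in\Y$ with $\|w_k\|>1$; let $\gamma$ be the standard Gaussian measure on $E:=\operatorname{span}(w_1,\dots,w_N)$;
\STATE Set $C_0:=E$ and $H:=\emptyset$;
\FOR{$k=1,\dots,N$}
\IF{$w_k\in C_{k-1}$}
\STATE find $h_k\in E$ such that $A_k:=\{z\in C_{k-1}:(z,h_k)>1\}$ has $\gamma$-barycentre $w_k$;
\STATE $C_k:=\{z\in C_{k-1}:|(z,h_k)|<1\}$ and $H:=H\cup\{h_k\}$;
\ELSE
\STATE $A_k:=\emptyset$ and $C_k:=C_{k-1}$;
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Two consequences of the main theorem can be stated without further notation. The first says that the best uniform error is a deterministic modulus of continuity, taken in the best discretisation.

\begin{corollary}\label{cor1}
Let $\eta\le1/12$. For all $K,\varphi,\rho,\delta$ and $\Psi$,
\[
U_{2\eta}(\X_{\varphi,\rho})\le\inf\big\{\omega_H(\X_{\varphi,\rho})~:~\PP(\|Z\|_H\le1)\ge1-2\eta\big\}\le16\,U_\eta(\X_{\varphi,2\rho}).
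\]
\end{corollary}

The second says that adaptivity is inherited with the same constants.

\begin{corollary}\label{cor2}
Let $(\M_t)_{t\in I}$ be source sets which are totally ordered by inclusion and have bounded union. Suppose that a method has uniform error $r_t$ on $2\M_t$ for all $t$, with one event $\Omega$ at level $\eta\le1/12$. Then there are a discretisation $H$ and a choice of $\hat x$ in \eqref{eq:dp}, both independent of $t$, such that on one event of probability at least $1-2\eta$
\[
d(\Psi(\hat x),\Psi(x^\dagger))\le16\,r_t\qquad\text{for all }t\in I\text{ and }x^\dagger\in\M_t .
\]
\end{corollary}

Section \ref{sec:main} contains the general theorem, which includes nonlinear forward maps, and the results on its limits. All proofs are in Section \ref{sec:proofs}, and Section \ref{sec:open} lists open points.

\section{Main results}\label{sec:main}

We first show that the position of the supremum in \eqref{eq:unif} matters. Let $(\sigma_j,v_j,u_j)$ be a singular system of $K$, with $Kv_j=\sigma_ju_j$.

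\begin{theorem}\label{th:outside}
Let $\sigma_j^2=j^{-q}$ and $\varphi(\lambda)=\lambda^{\nu/2}$ with $q,\nu>0$, and let $\Psi(x)=\|x\|$. Fix $\rho>0$ and $0<\eta<1/2$. There are $c,C>0$ such that, for small $\delta$,
\[
U_\eta(\X_{\varphi,\rho})\ge c\,\delta^{\frac{q\nu}{q\nu+q+1}},
\]
while some estimator satisfies
\[
\sup_{x^\dagger\in\X_{\varphi,\rho}}\PP\Big(\big|R(y^\delta)-\|x^\dagger\|\big|>C\delta^{\frac{q\nu}{q\nu+q+1/2}}\Big)\le\eta .
\]
\end{theorem}

The first exponent is the one obtained in \cite{Jahn22} for the whole solution. Under a uniform bound, the single number $\|x^\dagger\|$ is thus as hard to recover as $x^\dagger$. In particular, the second inequality of Corollary \ref{cor1} is false for the ordinary minimax error.

For the main result let $F$ be any map from a parameter set into $\Y$, and let $y^\delta=F(x^\dagger)+\delta Z$. Uniform errors are defined as before, with $F$ in place of $K$. An \emph{ellipsoid} is the image of the closed unit ball of a Hilbert space under a bounded linear map into $\Y$.

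\begin{assumption}\label{as}
We are given classes of parameters $\M_t\subset\M_t^+$, $t\in I$. There are $y_0\in\Y$ and ellipsoids $\El_t$, totally ordered by inclusion and with relatively compact union, such that
\[
F(\M_t)\subset y_0+\El_t\qquad\text{and}\qquad y_0+2\El_t\subset F(\M_t^+).
\]
\end{assumption}

For \eqref{eq:model} and source sets as in Corollary \ref{cor2}, this holds with $\El_t=K\M_t$ and $\M_t^+=2\M_t$.

\begin{theorem}\label{th:main}
Let Assumption \ref{as} hold and let $\eta\le1/12$. Suppose that a method has uniform error $r_t$ on $\M_t^+$ for all $t\in I$, with one event $\Omega$ at level $\eta$. Then Algorithm \ref{alg}, with the input described in Section \ref{sec:pmain}, returns a discretisation $H$ in the unit ball of $\Y$ such that
\[
\PP(\|Z\|_H\le1)\ge1-2\eta
\]
and, for all $t\in I$, all integers $\tau\ge1$ and all $x,x'\in\M_t$,
\begin{equation}\label{eq:stab}
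\|F(x)-F(x')\|_H\le2\tau\delta\quad\Longrightarrow\quad d(\Psi(x),\Psi(x'))\le16\,\tau\,r_t .
\end{equation}
In particular, if $\|Z\|_H\le\tau$ and $x^\dagger\in\M_t$, then $x^\dagger$ passes the test $\|F(\cdot)-y^\delta\|_H\le\tau\delta$, and every $\hat x\in\M_t$ which passes it has error at most $16\tau r_t$.
\end{theorem}

Conditional stability estimates are a standard way to obtain rates for nonlinear problems, see Nickl \cite{Nickl}. By \eqref{eq:stab}, an estimate of this type is also necessary for a uniform bound.

\begin{remark}
The input of Algorithm \ref{alg} is built from the inverse problem and the target errors $r_t$. It does not use the competing method or its event $\Omega$. Hence, if the algorithm ends with $\gamma(C_N)<1-2\eta$, no method attains the errors $r_t$ on the classes $\M_t^+$ on one event at level $\eta$.
\end{remark}

Assumption \ref{as} holds locally when the linearisation maps onto a Hilbert space of smooth data.

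\begin{corollary}\label{cor3}
Let $F$ be defined near a point $x_0$ of a Banach space, and let $B_\rho$ be the closed ball of radius $\rho$ around $x_0$. Let $\Y_1$ be a Hilbert space compactly embedded in $\Y$. Suppose that $F-F(x_0)$ is continuously differentiable as a map into $\Y_1$, and that $F'(x_0)$ maps onto $\Y_1$. Then there are $\kappa\ge1$ and $\rho_0>0$, independent of $\delta$ and $\Psi$, such that Theorem \ref{th:main} applies to $\M_\rho=B_\rho$ and $\M_\rho^+=B_{\kappa\rho}$, $0<\rho\le\rho_0$.
\end{corollary}

An example is the recovery of the potential $x$ in $-\Delta u+xu=0$ from $F(x)=u\in L^2(O)$, on a smooth bounded domain $O\subset\R^n$ with smooth positive boundary values. For $x_0\ge0$ in $H^s(O)$ with $s>n/2$, the derivative $g\mapsto-(-\Delta+x_0)^{-1}(gF(x_0))$ is an isomorphism from $H^s(O)$ onto $\Y_1=H^{s+2}(O)\cap H_0^1(O)$.

\subsection{Additional remarks}

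The competing method in Theorem \ref{th:main} need only work for exactly Gaussian noise. The resulting discrepancy principle tolerates more.

\begin{corollary}\label{cor4}
In the setting of Theorem \ref{th:main} let $y^\delta=F(x^\dagger)+\delta Z'+e$, where $\|e\|\le\delta$ and $\E\exp((Z',h))\le\exp(\|h\|^2/2)$ for all $h\in\Y$. Then the last assertion of the theorem holds on an event of probability at least $1-C/\tau$ which depends on $Z'$ only. The constant $C$ is universal.
\end{corollary}

\begin{remark}
In \cite{Jahn22} the law of $(Z,y)$ depends only on $\|y\|$, and $\Y$ is infinite-dimensional. By Schoenberg's theorem \cite{Sch}, such noise has the law of $\zeta G$, where $G$ is Gaussian white noise and $\zeta\ge0$ is independent of $G$ with $\E\zeta^2=1$. Put $p:=\PP(\zeta\ge1)>0$. If $\PP(\zeta G\notin\Omega)\le\eta\le p/12$, then $\PP(sG\notin\Omega)\le\eta/p$ for some $s\ge1$. Theorem \ref{th:main} at noise level $s\delta$ gives \eqref{eq:stab}, and $\PP(\|\zeta G\|_H\le\tau)\ge1-2\eta/p-\tau^{-2}$.
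\end{remark}

The geometric content of the proof is the following local convexity theorem. Here $\gamma_n$ is the standard Gaussian measure on $\R^n$.

\begin{corollary}\label{cor5}
Let $\Omega\subset\R^n$ be a Borel set with $\gamma_n(\Omega)\ge1-\eta\ge11/12$. Let $(T_t)_{t\in I}$ be ellipsoids, totally ordered by inclusion and with bounded union. There is a symmetric convex set $C$ with $\gamma_n(C)\ge1-2\eta$ and
\[
(\tfrac12C)\cap T_t\subset\big((\Omega-\Omega)\cap2T_t\big)+\big((\Omega-\Omega)\cap3T_t\big)\qquad\text{for all }t\in I.
\]
\end{corollary}

For one large ball, this is the answer to Talagrand's question given in \cite{HST}, up to a dilation and the number of summands. The point here is that the ellipsoids may be arbitrarily thin.

We finally turn to convex sets other than ellipsoids, such as the data sets of H\"older, Besov or total variation balls in a linear problem.

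\begin{theorem}\label{th:convex}
Let $\M\subset\M^+$, and let $\G\subset\Y$ be compact and convex with
\[
F(\M)\subset\G\qquad\text{and}\qquad\G+\tfrac12(\G-\G)\subset F(\M^+).
\]
Suppose that $\G$ lies within distance $\sqrt m\,\delta$ of an affine subspace of dimension $m\ge1$, and put $L:=\lceil\log_2(1+m)\rceil$. If a method has uniform error $r$ on $\M^+$ at level $1/16$, then there is a discretisation $H$ with $\PP(\|Z\|_H\le1)\ge7/8$ such that, for $x,x'\in\M$,
\[
\|F(x)-F(x')\|_H\le2\delta\quad\Longrightarrow\quad d(\Psi(x),\Psi(x'))\le384\,L\,r .
\]
\end{theorem}

Any $m\ge\operatorname{diam}(\G)^2/\delta^2$ is admissible, so $L=O(\log(1/\delta))$ for fixed $\G$. The factor $384L$ cannot be replaced by a universal constant, even for linear problems and the Hilbert norm.

\begin{theorem}\label{th:counter}
Let $K$ be compact with infinite-dimensional range, let $\Psi(x)=x$ with the norm of $\X$, and let $\delta,\eta,\Lambda>0$. There are a symmetric polytope $\M\subset\X$ and $r>0$ such that $U_\eta(2\M)\le r$, whereas $\omega_H(\M)\ge\Lambda r$ for every discretisation with $\PP(\|Z\|_H\le1)\ge1/2$.
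\end{theorem}

\section{Proofs}\label{sec:proofs}

The competing method enters only through one observation. If it has uniform error $r$ on $\M^+$ with event $\Omega$, then for $a,a'\in\M^+$
\begin{equation}\label{eq:two}
F(a')-F(a)\in\delta(\Omega-\Omega)\quad\Longrightarrow\quad d(\Psi(a),\Psi(a'))\le2r .
\end{equation}
Indeed, $F(a)+\delta z=F(a')+\delta z'$ for some $z,z'\in\Omega$, and the method returns the same value in both cases. Moreover, for $\eta\le1/12$,
\begin{equation}\label{eq:short}
\|y\|\le1\quad\Longrightarrow\quad y\in\Omega-\Omega .
\end{equation}
This holds because the laws of $Z$ and $Z+y$ have total variation distance at most $1/\sqrt{2\pi}$, so that both lie in $\Omega$ with probability at least $1-2\eta-1/\sqrt{2\pi}>0$.

Throughout, $E\subset\Y$ is a finite-dimensional subspace with standard Gaussian measure $\gamma$, and $\gamma_A$ is $\gamma$ conditioned on $A$. We write $Z^\perp:=Z-\sum_i(Z,e_i)e_i$ for an orthonormal basis $(e_i)$ of $E$. All auxiliary random vectors in $E$ are independent of $Z^\perp$. If $G\sim\gamma$, then $G+Z^\perp$ has the law of $Z$. The symbol $\preceq$ denotes the order of symmetric matrices.

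We use Caffarelli's contraction theorem \cite{Caf} in the following form. For a nonempty open convex $A\subset E$ there is a convex function $\phi$ whose gradient is $1$-Lipschitz and maps $\gamma$ to $\gamma_A$. The decomposition in the next lemma follows \cite{Song,HST}; see also Eldan and Mikulincer \cite{EM}. What we need in addition is the covariance bound.

\begin{lemma}\label{lem:cell}
Let $A\subset E$ be nonempty, open and convex, and let $\gamma_A$ have mean $w$ and covariance $\Sigma$. There are random vectors $X\sim\gamma_A$ and $G,G^+,G^-\sim\gamma$ such that, with $D:=G^+-G^-$,
\[
w=D+(X-G)\qquad\text{and}\qquad\Cov(D)\preceq I-\Sigma .
\]
In particular $\Sigma\preceq I$.
\end{lemma}

\begin{proof}
Let $B,B'$ be independent standard Brownian motions in $E$. Put $G:=B_1$, $X:=\nabla\phi(G)$ and $D:=w+G-X$. Then $D$ is a centred Lipschitz function of $B_1$, and the Clark--Ocone formula gives
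\[
D=\int_0^1\Gamma_s\,dB_s,\qquad X-w=\int_0^1(I-\Gamma_s)\,dB_s,\qquad\Gamma_s:=\E\big[I-\nabla^2\phi(B_1)\,\big|\,B_s\big].
\]
The matrices $\Gamma_s$ are symmetric with $0\preceq\Gamma_s\preceq I$. By the It\^o isometry,
\[
\Cov(D)+\Sigma=\E\int_0^1\big(\Gamma_s^2+(I-\Gamma_s)^2\big)\,ds\preceq I .
\]
Finally set
\[
G^\pm:=\int_0^1\big(I-\tfrac14\Gamma_s^2\big)^{1/2}dB'_s\pm\frac12\int_0^1\Gamma_s\,dB_s .
\]
Both are values at time one of continuous martingales with quadratic variation $sI$. They have law $\gamma$ by L\'evy's characterisation, and their difference is $D$.
\end{proof}

Next we show that line 5 of Algorithm \ref{alg} can be carried out, by a convex minimisation. Barycentres of caps are familiar from zonoid trimming (Koshevoy and Mosler \cite{KM}).

\begin{lemma}\label{lem:cap}
Let $C\subset E$ be open, convex and symmetric, and let $w\in C$ with $\|w\|>1$. There is $h\in E$ such that $A:=\{z\in C:(z,h)>1\}$ contains $w$ and $\gamma_A$ has mean $w$.
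\end{lemma}

\begin{proof}
Consider
\[
J(v):=\int_C\big(1+(v,z-w)\big)_+\,d\gamma(z),\qquad v\in E.
\]
This function is convex. It is coercive, since $C$ contains a ball around $w$, and differentiable, since hyperplanes are null sets. Let $v$ be a minimiser, $\theta:=(v,w)-1$ and $A:=\{z\in C:(v,z)>\theta\}$. Then $A$ is open and contains $w$, and $\nabla J(v)=0$ says that $\gamma_A$ has mean $w$.

Suppose that $\theta\le0$. By symmetry $p:=\gamma_C(A)\ge1/2$. The measure $\gamma_C$ is centred and has covariance at most $I$ by Lemma \ref{lem:cell}. The Cauchy--Schwarz inequality gives
\[
p\|w\|=\int\Big(z,\frac{w}{\|w\|}\Big)\big(\chi_A(z)-p\big)\,d\gamma_C(z)\le\sqrt{p(1-p)}\le p,
\]
which contradicts $\|w\|>1$. So $\theta>0$, and we take $h:=v/\theta$.
\end{proof}

Thus Algorithm \ref{alg} is well defined. For every $n\le N$ the sets $C_n$ and $\pm A_1,\dots,\pm A_n$ partition $E$ up to a null set. We have $\PP(\|Z\|_H\le1)=\gamma(C_N)$, and $\|w_k\|_H\ge1$ because $w_k\notin C_k$. If $\gamma(C_N)\ge5/6$, then all $h\in H$ have $\|h\|\le1$, since otherwise $\PP(|(Z,h)|\le1)<0.7$. In that case
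\begin{equation}\label{eq:net}
\|y-w_k\|<\tfrac12\text{ for some }k\quad\Longrightarrow\quad\|y\|_H>\tfrac12 .
\end{equation}

For an ellipsoid $T$, we say that $y$ \emph{splits in $T$} if $y=D+D'$ with $D,D'\in\Omega-\Omega$ and $D\in2T$. The following proposition is the central step.

\begin{proposition}\label{prop}
Let $\PP(Z\in\Omega)\ge1-\eta$ with $\eta\le1/12$. Let $T_1\subset\dots\subset T_N$ be ellipsoids, and suppose that $w_k\in T_k$ does not split in $T_k$, for each $k$. Then $\|w_k\|>1$ for all $k$, and Algorithm \ref{alg} ends with $\gamma(C_N)\ge1-2\eta$.
\end{proposition}

\begin{proof}
The first claim follows from \eqref{eq:short} with $D=0$. We discard the indices with $A_k=\emptyset$ and put
\[
p_k:=2\gamma(A_k),\qquad P:=\sum_kp_k=1-\gamma(C_N).
\]
Let $\Sigma_k,X_k,G_k,G_k^\pm,D_k$ be given by Lemma \ref{lem:cell} for $A_k$.

\emph{Step 1: covariances.} Let $\Sigma_n'$ be the covariance of the centred measure $\gamma_{C_n}$. We compute the second moment of $\gamma$ on the partition after $n$ steps:
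\[
I=\gamma(C_n)\Sigma'_n+\sum_{k\le n}p_k\big(\Sigma_k+w_k\otimes w_k\big).
\]
Since $\Sigma_n'\preceq I$ and $\gamma(C_n)+\sum_{k\le n}p_k=1$, we obtain for every $n$
\begin{equation}\label{eq:cov}
\sum_{k\le n}p_k\Cov(D_k)\preceq\sum_{k\le n}p_k(I-\Sigma_k)\preceq\sum_{k\le n}p_k\,w_k\otimes w_k .
\end{equation}

\emph{Step 2: smoothness of the $D_k$.} Let $|\cdot|_k$ be the gauge of $T_k$. It is a Hilbert norm on the span of $T_k$, infinite elsewhere, and lower semicontinuous on $\Y$ because $T_k$ is closed. For $\varepsilon>0$ put
\[
Q_k(y):=\inf_{y'\in\Y}\big\{|y'|_k^2+\varepsilon^{-1}\|y-y'\|^2\big\},\qquad Q_{N+1}:=0 .
\]
These are finite quadratic forms with $Q_1\ge\dots\ge Q_{N+1}$, and $Q_k(y)\uparrow|y|_k^2$ as $\varepsilon\downarrow0$. We test \eqref{eq:cov} with the nonnegative form $Q_n-Q_{n+1}$ and sum over $n$. As the $D_k$ are centred, this gives
\[
\sum_kp_k\,\E Q_k(D_k)\le\sum_kp_kQ_k(w_k)\le P .
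\]
By monotone convergence,
\begin{equation}\label{eq:smooth}
\sum_kp_k\,\E|D_k|_k^2\le P .
\end{equation}

\emph{Step 3: the mass of the caps.} Suppose that $|D_k|_k\le2$ and that
\[
X_k+Z^\perp,\qquad G_k+Z^\perp,\qquad G_k^++Z^\perp,\qquad G_k^-+Z^\perp
\]
all lie in $\Omega$. Then $w_k=D_k+(X_k-G_k)$ splits in $T_k$, which is excluded. The last three vectors have the law of $Z$. Hence the union bound and Markov's inequality give
\[
1\le\PP(X_k+Z^\perp\notin\Omega)+3\eta+\tfrac14\E|D_k|_k^2 .
\]
The vector $-w_k$ does not split either, so the same inequality holds with $-X_k$ in place of $X_k$. We multiply both inequalities by $\gamma(A_k)$ and sum over $k$. The sets $\pm A_k$ are disjoint, so the first terms on the right add up to at most $\PP(Z\notin\Omega)\le\eta$. With \eqref{eq:smooth} we arrive at
\[
P\le\eta+3\eta P+\tfrac14P\le\eta+\tfrac12P .\qedhere
\]
\end{proof}

We will also use that
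\begin{equation}\label{eq:mean}
\PP(\|Z\|_H\le1)\ge\tfrac12\quad\Longrightarrow\quad\E\|Z\|_H\le3 .
\end{equation}
Indeed, the hypothesis forces $\|h\|\le3/2$ on $H$. Gaussian concentration around the median then gives $\PP(\|Z\|_H>1+s)\le\exp(-2s^2/9)$, and we integrate over $s>0$.

\subsection{Proof of Theorem \ref{th:main}}\label{sec:pmain}

Put $T_t:=\El_t/(2\delta)$ and
\[
S_t:=\Big\{\frac{F(x')-F(x)}{4\tau\delta}~:~x,x'\in\M_t,\ \tau\in\{1,2,\dots\},\ d(\Psi(x),\Psi(x'))>16\tau r_t\Big\}.
\]
By Assumption \ref{as} we have $S_t\subset T_t$, and $S:=\bigcup_tS_t$ is relatively compact. If $S$ is empty, the empty discretisation has all the claimed properties. Otherwise choose $w_1,\dots,w_N\in S$ such that every point of $S$ has distance less than $1/2$ from one of them. Choose $t_k$ with $w_k\in S_{t_k}$, and order the list so that $T_{t_1}\subset\dots\subset T_{t_N}$. This is the input of Algorithm \ref{alg}.

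We claim that no $y\in S_t$ splits in $T_t$. Let $y$ come from $x,x'$ and $\tau$, and suppose that $y=D+D'$ is a splitting. The points
\[
F(x)+i\delta y,\qquad i=0,\dots,4\tau,
\]
lie on the segment from $F(x)$ to $F(x')$, hence in $y_0+\El_t$. Between the $i$th point and the next we insert $F(x)+i\delta y+\delta D$, which lies in $y_0+2\El_t$. This gives a chain of $8\tau$ steps in $F(\M_t^+)$, each belonging to $\delta(\Omega-\Omega)$. We choose preimages in $\M_t^+$, starting with $x$ and ending with $x'$. By \eqref{eq:two} and the triangle inequality, $d(\Psi(x),\Psi(x'))\le16\tau r_t$. This contradicts the definition of $S_t$ and proves the claim.

Proposition \ref{prop} now gives $\PP(\|Z\|_H\le1)\ge1-2\eta\ge5/6$. So $H$ lies in the unit ball, and $\|y\|_H>1/2$ for all $y\in S$ by \eqref{eq:net}. This is the contrapositive of \eqref{eq:stab}. The last assertion follows from the triangle inequality for $\|\cdot\|_H$. \qed

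\subsection{Proof of Theorem \ref{th:outside}}

Write $Z_j:=(Z,u_j)$, and let $m$ be the largest integer with $8\delta^2m^{q\nu+q+1}\le\rho^2$. The reflected noise $Z':=Z-2\sum_{j\le m}Z_ju_j$ has the law of $Z$. With
\[
x:=-2\delta\sum_{j\le m}\sigma_j^{-1}Z_jv_j
\]
we have $Kx=\delta(Z'-Z)$. With probability tending to one as $\delta\to0$,
\[
\sum_{j\le m}Z_j^2\le2m\qquad\text{and}\qquad\sum_{m/2<j\le m}Z_j^2\ge m/4 .
\]
In that case $x\in\X_{\varphi,\rho}$ and $\|x\|^2\ge\delta^2m(m/2)^q$. Since $\eta<1/2$, for small $\delta$ this event meets $\{Z,Z'\in\Omega\}$, whatever the event $\Omega$ at level $\eta$. Now \eqref{eq:two}, applied to $0$ and $x$, gives the lower bound.

For the upper bound let $m$ be arbitrary and set
\[
\hat Q:=\sum_{j\le m}\sigma_j^{-2}\big((y^\delta,u_j)^2-\delta^2\big),\qquad a^2:=\sum_{j\le m}(x^\dagger,v_j)^2,\qquad b:=\delta m^{q/2+1/4}.
\]
Then $\E\hat Q=a^2$ and $\operatorname{Var}\hat Q\le4a^2b^2+2b^4$. By Chebyshev's inequality, $|\hat Q-a^2|\le2\eta^{-1/2}(ab+b^2)$ with probability at least $1-\eta$. For $R:=\max(\hat Q,0)^{1/2}$ we use $|R-a|\le|\hat Q-a^2|/a$ if $a\ge b$, and $|R-a|\le|\hat Q-a^2|^{1/2}$ otherwise. In both cases $|R-a|\le4\eta^{-1/2}b$. Finally $0\le\|x^\dagger\|-a\le\rho m^{-q\nu/2}$, and we take $m\asymp\delta^{-2/(q\nu+q+1/2)}$. \qed

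\subsection{Proof of Theorem \ref{th:convex}}

By inner regularity we may take $\Omega$ to be $\sigma$-compact, so that $\Omega-\Omega$ is a Borel set. For $y\in\Y$ let $n(y)$ be the least integer $n\ge1$ with $y/n\in\Omega-\Omega$. Then $n(2y)\le2n(y)$, and $n(y)\le1+\|y\|$ by \eqref{eq:short}. Put $T:=(\G-\G)/(4\delta)$ and
\[
S:=\Big\{\frac{F(x')-F(x)}{4\delta}~:~x,x'\in\M,\ d(\Psi(x),\Psi(x'))>384Lr\Big\}\subset T .
\]
The set $S$ is symmetric, and we may assume that it is not empty.

\emph{Step 1: points of $S$ need many steps.} We claim that for $y^0\in S$, $y^1,\dots,y^L\in T$ and $y^{L+1}:=0$,
\begin{equation}\label{eq:many}
\sum_{l=0}^Ln(y^l-y^{l+1})>48L .
\end{equation}
Let $y^0$ come from $x,x'$. Consider the polygon through the points $F(x)+i\delta y^0+\delta(y^0-y^l)$, where for each $i=0,\dots,3$ in turn $l$ runs from $0$ to $L+1$. It joins $F(x)$ to $F(x')$ inside the convex set $\G+\frac12(\G-\G)$. Divide each edge into $n(y^l-y^{l+1})$ equal parts. If \eqref{eq:many} failed, \eqref{eq:two} would give $d(\Psi(x),\Psi(x'))\le4\cdot48L\cdot2r$, a contradiction.

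In particular all points of $S$ have norm larger than one. We run Algorithm \ref{alg} on a finite subset of $S$ which approximates each point of $S$ to distance less than $1/2$. By \eqref{eq:net} it suffices to show $\gamma(C_N)\ge7/8$.

\emph{Step 2: a difference of two Gaussian vectors needs few steps.} Let $G,G'\sim\gamma$ have any joint law. We claim that
\begin{equation}\label{eq:few}
\E\,n(G-G')\le1.6 .
\end{equation}
For $g\in E$ put $f(g):=\PP(g+Z^\perp\notin\Omega)$ and $f_n(g):=\E f(g/n+\sqrt{1-n^{-2}}\,W)$ with $W\sim\gamma$. Nelson's hypercontractive inequality \cite{Nel} states that $\|f_n\|_{L^{1+n^2}(\gamma)}\le\|f\|_{L^2(\gamma)}$, and the right side is at most $1/4$. Hence $\gamma(f_n\ge1/2)\le2^{-1-n^2}$.

If $f_n(g)<1/2$ and $f_n(g')<1/2$, some value of $\sqrt{1-n^{-2}}\,W+Z^\perp$ shifts both $g/n$ and $g'/n$ into $\Omega$. Thus $\PP(n(G-G')>n)\le2^{-n^2}$, and summing over $n\ge0$ gives \eqref{eq:few}.

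\emph{Step 3: a short random polygon.} Let $M_0$ be the conditional mean of a standard Gaussian vector in $E$, given its cell in the partition $C_N,\pm A_1,\dots,\pm A_N$. It equals $\pm w_k$ on $\pm A_k$ and zero on $C_N$. So $M_0\in S$ with probability $1-\gamma(C_N)$. By Jensen's inequality, $\Cov(M_0)\preceq I$ and
\begin{equation}\label{eq:subg}
\E\exp((M_0,h))\le\exp(\|h\|^2/2),\qquad h\in E.
\end{equation}
The set $T$ lies within distance $\sqrt m/2$ of an $m$-dimensional linear subspace. Therefore $\E\|M_0\|^2\le5m/4$.

Given $M_l$, take an independent Brownian motion $B$ in $E$ and put
\[
Y_s:=\tfrac s2M_l+B_s,\qquad M_{l+1}:=\int_0^1\E\big[M_l\,\big|\,(Y_u)_{u\le s}\big]\,ds .
\]
By induction, each $M_l$ takes values in the convex hull of the $\pm w_k$, hence in $T$, and satisfies \eqref{eq:subg}. By the innovation theorem \cite{LS}, the process $Y_s-\frac12\int_0^s\E[M_l\,|\,(Y_u)_{u\le s'}]\,ds'$ is a Brownian motion. Its value at time one is $B_1+(M_l-M_{l+1})/2$. Thus $(M_l-M_{l+1})/2$ is a difference of two standard Gaussian vectors, and \eqref{eq:few} gives $\E\,n(M_l-M_{l+1})\le3.2$.

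It remains to see that $M_L$ is short. Let $\pi$ be the law of $M_l$, let $\pi_Y$ be its conditional law given $(Y_s)_{s\le1}$, and let $\bar M$ be the mean of $\pi_Y$. We argue as in Russo and Zou \cite{RZ}. The variational formula for relative entropy and \eqref{eq:subg} give $(\bar M,h)\le\mathrm{KL}(\pi_Y\|\pi)+\|h\|^2/2$ for all $h$, and so $\|\bar M\|^2\le2\,\mathrm{KL}(\pi_Y\|\pi)$. The mean of this relative entropy is the mutual information of $M_l$ and $Y$. Comparison with Wiener measure bounds it by $\E\|M_l\|^2/8$. Hence
\[
\E\|M_{l+1}\|^2\le\E\|\bar M\|^2\le\tfrac14\E\|M_l\|^2 .
\]
It follows that $\E\|M_L\|\le1$ and $\E\,n(M_L)\le2$.

With $y^l=M_l$ for $l\le L$, the left side of \eqref{eq:many} has mean at most $3.2L+2\le6L$. Markov's inequality yields $1-\gamma(C_N)\le1/8$. \qed

\subsection{Proof of Theorem \ref{th:counter}}

Talagrand \cite{Tal95} showed that two summands do not suffice in his problem. We repeat an obstruction to two summands at every level of a tree.

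\emph{The polytope.} Fix $t_0\in(0,1)$ and $L\in\N$. The integers $n_1\le\dots\le n_L$ are chosen below. Consider the tree whose nodes at level $l$ are the tuples $(s_1,\dots,s_l)$ with $s_i\in\{\pm1\}^{n_i}$. For a leaf $b$ let $b|_l$ be its ancestor at level $l$. Attach a block $\R^{n_l}$ to each node of level $l-1$, and let $V$ be the orthogonal sum of all blocks. Let $K_0$ multiply each block $\R^{n_l}$ by $\sqrt{n_l}$.

For a leaf $b=(s_1,\dots,s_L)$ let $x_b\in V$ equal $s_l/\sqrt{n_l}$ in the block of $b|_{l-1}$, for $l=1,\dots,L$, and zero elsewhere. Then $\|x_b\|^2=L$. Let $\M$ be the convex hull of all $\pm x_b$.

It suffices to treat $K_0$ with $\delta=1$. To see this, put $J:=\dim V$, choose $c>0$ with $c\sqrt{n_L}\le\sigma_J$, and choose $J'\ge J$ with $\sigma_{J'}\le c$. The vectors $\cos\vartheta_j\,v_j+\sin\vartheta_j\,v_{J'+j}$, $j\le J$, are orthonormal. Their images under $K$ are orthogonal, and the angles can be chosen to give them any lengths in $[c,c\sqrt{n_L}]$. So $K$ acts as $cK_0$ on a subspace, and we scale $\M$ by $\delta/c$.

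\emph{Every discretisation has a large modulus.} Choose a random leaf $b$ by letting $s_l$ be the sign vector of the noise in the block of $b|_{l-1}$. Then
\[
\E[(Z,h)\,|\,b]=\sqrt{2/\pi}\,(K_0x_b,h)\qquad\text{for all }h\in\Y .
\]
By Jensen's inequality and \eqref{eq:mean}, some leaf has $\|K_0x_b\|_H\le3\sqrt{\pi/2}<4$. The pair $x_b/2$ and $0$ shows that $\omega_H(\M)\ge\sqrt L/2$.

\emph{A better method.} Put $\varepsilon:=\frac12\exp(-\pi^2/(2t_0^2))$. Let $\Omega$ be the set of all $z$ such that, in every block $\R^{n_l}$,
\[
\frac1{n_l}\sum_{i=1}^{n_l}\cos(\pi z_i/t)\ge\varepsilon\qquad\text{for all }t\in[t_0,4].
\]
For Gaussian noise each summand has mean $\exp(-\pi^2/(2t^2))\ge2\varepsilon$. The number of nodes at level $l-1$ depends only on $n_1,\dots,n_{l-1}$. By the uniform law of large numbers we can therefore choose the $n_l$ successively so that $\PP(Z\in\Omega)\ge1-\eta$.

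The method returns any $\hat x\in2\M$ with $y^\delta-K_0\hat x\in\Omega$, and zero if there is none. On $\Omega$ its error is a vector
\[
x=\sum_b\alpha_bx_b,\qquad\sum_b|\alpha_b|\le4,\qquad K_0x=z'-z\quad\text{with }z,z'\in\Omega .
\]
For a node $v$ let $\alpha(v)$ and $\beta(v)$ be the sums of $\alpha_b$ and of $|\alpha_b|$ over the leaves below $v$.

Let $v=(u,s)$ be a child of $u$ with $t:=|\alpha(v)|\ge t_0$. In the block of $u$ we have $z_i'=z_i\pm t+e_i$ with $|e_i|\le\beta(u)-\beta(v)$. A shift by $\pm t$ changes the sign of $\cos(\pi\,\cdot/t)$, so
\[
\cos(\pi z_i/t)+\cos(\pi z'_i/t)\le\pi|e_i|/t .
\]
Averaging over $i$ gives $\beta(u)-\beta(v)\ge2\varepsilon t_0/\pi$. Since $\beta$ decreases along each path and is at most four, a path contains at most $N_0:=2\pi/(\varepsilon t_0)$ such nodes $v$. Summing over all nodes other than the root,
\[
\sum_v\alpha(v)^2\le\sum_v\beta(v)|\alpha(v)|=\sum_b|\alpha_b|\sum_{l=1}^L|\alpha(b|_l)|\le4(Lt_0+4N_0).
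\]
The block of $x$ at $u$ is a combination of unit vectors with the coefficients $\alpha(v)$ of the children of $u$. Two distinct leaves separate at exactly one node. Hence
\[
\|x\|^2\le\sum_v\alpha(v)^2+\sum_{b\ne b'}|\alpha_b||\alpha_{b'}|\le4Lt_0+16N_0+16=:r^2 .
\]
As $L\to\infty$, the ratio $\sqrt L/(2r)$ tends to $1/(4\sqrt{t_0})$. This exceeds $\Lambda$ for small $t_0$. \qed

\subsection{Proof of the corollaries}

\begin{proof}[Proof of Corollaries \ref{cor1} and \ref{cor2}]
The first inequality of Corollary \ref{cor1} was explained after \eqref{eq:dp}. The second is Theorem \ref{th:main} for a single class and $\tau=1$.

For Corollary \ref{cor2} take $H$ from Theorem \ref{th:main}. The sets $\{x\in\M_t:\|Kx-y^\delta\|_H\le\delta\}$ are compact and totally ordered by inclusion. So the nonempty ones have a common point, which we call $\hat x$. If $\|Z\|_H\le1$ and $x^\dagger\in\M_t$, the set with index $t$ contains $x^\dagger$ and therefore $\hat x$. Now apply \eqref{eq:stab}.
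\end{proof}

\begin{proof}[Proof of Corollary \ref{cor3}]
Let $\El$ be the closed unit ball of $\Y_1$, a compact ellipsoid in $\Y$. By the mean value inequality there is $a>0$ with $F(B_\rho)\subset F(x_0)+a\rho\El$ for small $\rho$. Since $F'(x_0)$ is onto, Graves' theorem \cite{Graves} gives $c>0$ with $F(x_0)+c\rho\El\subset F(B_\rho)$ for small $\rho$. Assumption \ref{as} holds with $\El_\rho:=a\rho\El$ and $\kappa:=\max(1,2a/c)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor4}]
Talagrand's comparison theorem \cite{Tal21} states that $\E\|Z'\|_H\le C_0\E\|Z\|_H$ for every such $Z'$ and every finite $H$, with a universal constant $C_0$. Also $\|e\|_H\le\delta$, because $H$ lies in the unit ball. By \eqref{eq:mean} and Markov's inequality, $\|Z'\|_H+1\le\tau$ with probability at least $1-(3C_0+1)/\tau$. On this event $x^\dagger$ passes the test, and \eqref{eq:stab} applies.
\end{proof}

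\begin{proof}[Proof of Corollary \ref{cor5}]
The proof of Proposition \ref{prop} is unchanged for $\Y=\R^n$. Let $S_t$ be the set of all $y\in T_t$ which do not split in $T_t$. Choose and order $w_1,\dots,w_N$ as in Section \ref{sec:pmain}, and put $C:=\{\|\cdot\|_H\le1\}$. Then $\gamma_n(C)\ge1-2\eta$. By \eqref{eq:net}, every $y\in(\frac12C)\cap T_t$ splits as $y=D+D'$ with $D\in2T_t$, and hence $D'\in3T_t$.
\end{proof}

\section{Open points}\label{sec:open}

Algorithm \ref{alg} works with a net, which can be very large. It would be useful to know when a small or structured discretisation, such as the local averages of \cite{Jahn22,GJ}, has the same property.

For general convex sets the optimal factor is unbounded by Theorem \ref{th:counter} and at most logarithmic by Theorem \ref{th:convex}. We do not know its exact order.

Finally, Assumption \ref{as} excludes overdetermined nonlinear problems whose range is a curved submanifold. The chains in our proof leave the range in that case, and we do not know whether a converse theorem holds there under other natural conditions.

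\end{document}
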